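# A Note on Counting Solutions of Robust Combinatorial Optimization Problems with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust 0–1 problem with $n$ items and budget $\Gamma$ is known to reduce to $\lceil (n-\Gamma)/2\rceil+1$ nominal problems. We ask how many are needed when solutions are to be counted. We assume distinct positive deviations and consider linear formulas that do not depend on the feasible set. For $\Gamma\ge2$, exactly $n-\Gamma+1$ nominal problems are needed to count the optimal solutions. For the generating function of the robust costs, we find the exact number needed to reach arbitrarily small relative error. It has order $(n-\Gamma)\min\{\Gamma,n-\Gamma\}$ when $\Gamma<n$. If no error is allowed and $2\le\Gamma\le n-2$, the order is $n(n-\Gamma)$.

**Keywords:** robust combinatorial optimization; counting; generating function; tensor rank

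## 1 Counting in the robust combinatorial optimization problem

Consider a nonempty feasible set $X\subseteq\{0,1\}^n$, nominal costs $c\in\mathbb R^n$, deviations $d_1,\dots,d_n$, and an integer budget $1\le\Gamma\le n$. The robust cost of a solution and the robust optimal value are

$$f(x)=c^\top x+\max_{|S|\le\Gamma}\sum_{j\in S}d_jx_j,\qquad Z^*=\min_{x\in X}f(x).\tag{1}$$

We assume throughout that $d_1>\dots>d_n>d_{n+1}=0$, and we write $N=n-\Gamma$. With $x_{n+1}=0$, define

$$G^l(x)=\Gamma d_l+c^\top x+\sum_{j=1}^{l}(d_j-d_l)x_j,\qquad l=1,\dots,n+1.\tag{2}$$

Bertsimas and Sim (2003) proved that $f(x)=\min_lG^l(x)$, so $n+1$ nominal problems determine $Z^*$. Álvarez-Miranda et al. (2013) lowered this number to $N+2$, and Park and Lee (2007) to $N+1$. Lee and Kwon (2014) reached $\lceil N/2\rceil+1$ by observing that, apart from the boundary cases, the minimum is attained at two consecutive indices.

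Finding a solution several times is harmless in minimization, but it is an error in counting. We therefore ask what becomes of these reductions for the quantities

$$\nu^*=|\{x\in X:f(x)=Z^*\}|,\qquad \Phi(X)=\sum_{x\in X}t^{f(x)},\tag{3}$$

where $0<t<1$ is fixed. The first is the number of robust optimal solutions. The second is the generating function, or partition function, of the robust costs. Their nominal counterparts are easy to compute for paths in acyclic networks and for spanning trees, for example.

A *nominal problem* has an affine objective $H$. It may also fix some variables to 0 or 1, in which case $H=+\infty$ wherever a fixing is violated. A *list* consists of nominal problems $H_1,\dots,H_k$ and real coefficients $\alpha_1,\dots,\alpha_k$. As in the reductions above, it may depend on all the data except $X$. A list *counts optima* if, for every $X$,

$$Z^*=\min_i\min_{x\in X}H_i(x),\qquad \nu^*=\sum_i\alpha_i\,|\{x\in X:H_i(x)=Z^*\}|.\tag{4}$$

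Only the optimal value and the number of optimal solutions of each nominal problem enter (4). A list is *$\varepsilon$-accurate* if, for every $X$,

$$\Big|\Phi(X)-\sum_i\alpha_i\sum_{x\in X}t^{H_i(x)}\Big|\le\varepsilon\,\Phi(X).\tag{5}$$

Let $K^{\mathrm{opt}}$ and $K_\varepsilon$ be the smallest lengths of such lists. Some restriction like linearity is necessary, because the digits of one nominal sum with doubly exponential weights describe all of $X$.

We determine $K^{\mathrm{opt}}$ exactly, $K_\varepsilon$ exactly for all sufficiently small $\varepsilon>0$, and $K_0$ up to a constant factor. For $\Gamma=1$ all three equal the number of Lee and Kwon. For larger budgets they separate. When $\Gamma=2$, for instance, $n-1$ nominal problems give $\Phi$ to any accuracy, whereas an exact formula needs $\Theta(n^2)$.

We know of no earlier study of these numbers. Up to a sign restriction on the factors, $K_0$ and $\lim_{\varepsilon\downarrow0}K_\varepsilon$ are the rank and border rank of the tensor $t^{f(x)}$. We use three standard tools of that subject: interpolation, matrix rank bounds, and substitution (Bürgisser et al., 1997). Interpolation alone readily gives $K_0=O(n^2)$. Product expansions of the maximum and related functions occur in probabilistic inference (Díez and Galán, 2003; Savicky and Vomlel, 2007), and our formula for $\Gamma=1$ pairs the terms of such an expansion. The scalar case of Lemma 7 is the known rank bound for the $W$ tensor (Chen et al., 2010). Christandl et al. (2018) prove a related statement for matrix pencils.

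## 2 New Results

Subtracting $c^\top x$ from $f$ and from every $H_i$ shows that the three numbers do not depend on $c$, so we take $c=0$. By considering singletons $X$, we see that (4) is equivalent to

$$H_i(x)\ge f(x)\ \text{ for all } i,\qquad \sum_i\alpha_i\mathbf 1\{H_i(x)=f(x)\}=1\qquad\forall x\in\{0,1\}^n.\tag{6}$$

Likewise, (5) holds for every $X$ if and only if it holds for every singleton.

Put $S_l=\sum_{j\le l}x_j$. We work with the alternate indices

$$\mathcal M=\{l:\Gamma\le l\le n+1,\ l\equiv n+1 \pmod 2\},\qquad \mathcal M^-=\mathcal M\setminus\{n+1\}.$$

Thus $|\mathcal M|=\lceil N/2\rceil+1$. For even $N$ this is the index set of Lee and Kwon. The first lemma adapts their argument and rests on their identity

$$G^{l+1}(x)-G^l(x)=(d_{l+1}-d_l)(\Gamma-S_l).\tag{7}$$

**Lemma 1.** For every $x\in\{0,1\}^n$, the following holds.

1. $f(x)=\min_{l\in\mathcal M}G^l(x)$.
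2. For $l\in\mathcal M^-$, the difference $G^{l+2}(x)-G^l(x)$ is negative if $S_l<\Gamma$, zero if $S_l=S_{l+1}=\Gamma$, and positive if $S_{l+1}>\Gamma$. As $l$ increases, these cases occur in this order.

*Proof.*

1. We know that $G^l\ge f$. If $x$ has fewer than $\Gamma$ ones, then $G^{n+1}(x)=f(x)$. Otherwise let $u$ be the position of its $\Gamma$-th one. Then $G^u(x)=G^{u+1}(x)=f(x)$, and one of $u,u+1$ lies in $\mathcal M$.
2. Add (7) for $l$ and $l+1$, and use $S_l\le S_{l+1}\le S_l+1$. □

We begin with the number of optimal solutions. Identify binary vectors with sets of items, and write $[l,n]=\{l,\dots,n\}$, which is empty for $l=n+1$. The *tight set* of a nominal problem $H\ge f$ is $F=\{x:H(x)=f(x)\}$.

**Lemma 2.** Let $x,x'$ belong to a tight set $F$, and let $y,y'$ arise by moving an item from $x$ to $x'$, where $x'$ does not contain that item. Then $f(y)+f(y')\le f(x)+f(x')$. If equality holds, then $y,y'\in F$.

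*Proof.* The vectors $y,y'$ satisfy every fixing that $x,x'$ both satisfy. Hence
$$f(y)+f(y')\le H(y)+H(y')=H(x)+H(x')=f(x)+f(x').$$
Equality forces $H(y)=f(y)$ and $H(y')=f(y')$. □

**Lemma 3.** If $\Gamma=2$, every list satisfying (6) has length $k\ge n-1$.

*Proof.* We use induction on $n$, the case $n=2$ being trivial. We may assume that all $\alpha_i\ne0$. Let $F_i$ be the tight set of $H_i$.

Suppose that all members of some $F_i$ contain a common item $j$. Setting $x_j=0$ then gives a valid list for $n-1$ items from which $H_i$ can be dropped, and induction applies. So assume that this never happens. For $p\in\{1,2\}$ and $3\le l\le n+1$, define

$$A_l^p=\{p\}\cup[l,n],\qquad C_l=\{1,2\}\cup[l,n].$$

Then $f(A_l^p)=d_p+d_l$ and $f(C_l)=d_1+d_2$. Call the $2(n-1)$ sets $A_l^p$ *test sets*. We apply Lemma 2 repeatedly.

1. Let $4\le m\le n+1$ and $C_{m-1}\in F_i$. Move item $m-1$ from $C_{m-1}$ to a member of $F_i$ that lacks it. The total cost does not fall, so $C_m\in F_i$. Consequently the groups
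$$I_m=\{i:C_m\in F_i,\ C_{m-1}\notin F_i\},\qquad 4\le m\le n+1,$$
are disjoint. Subtracting (6) at $C_{m-1}$ from (6) at $C_m$ gives $\sum_{i\in I_m}\alpha_i=0$. A nonempty group therefore has at least two members.

2. If $i\in I_m$ and $A_l^p\in F_i$, then $l\in\{m-1,m\}$. Indeed, if $l\le m-2$, moving item $m-1$ from $A_l^p$ to $C_m$ preserves both costs and puts $C_{m-1}$ in $F_i$. If $l\ge m+1$, moving item $m$ from $C_m$ to $A_l^p$ raises the total cost.

3. If $F_i$ contains three test sets, then $i$ belongs to a group. First, $F_i$ cannot contain both $A_l^p$ and $A_{l'}^{p'}$ with $l'\ge l+2$, since moving item $l+1$ from the former to the latter raises the total cost. Hence $F_i$ contains $A_{m-1}^p$ and $A_m^{3-p}$ for some $m$ and $p$. Moving item $p$ from the former to the latter gives $[m-1,n]$ and $C_m$ at the same total cost, so $C_m\in F_i$. Finally $C_{m-1}\notin F_i$, since moving item $m-1$ from $C_{m-1}$ to $A_m^{3-p}$ would raise the total cost.

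Each nonempty group thus has at least two members and covers at most four test sets. Each remaining problem covers at most two. By (6) every test set is covered, so $2k\ge2(n-1)$. □

**Theorem 1.** If $\Gamma=1$, then $K^{\mathrm{opt}}=\lceil N/2\rceil+1$. If $\Gamma\ge2$, then $K^{\mathrm{opt}}=N+1$.

*Proof.*

1. Let $\Gamma=1$. For $l\in\mathcal M$, take $G^l$ with $x_j$ fixed to 0 for all $j\le l-2$. This problem is tight exactly when the first item of $x$ is $l-1$ or $l$, where the first item of the empty set is taken to be $n+1$. These tight sets partition the cube, so coefficients 1 satisfy (6).

   Conversely, no tight set contains $[l,n]$ and $[l',n]$ with $l'\ge l+2$, as moving item $l+1$ shows. Covering these $n+1$ sets takes $\lceil(n+1)/2\rceil=\lceil N/2\rceil+1$ problems.

2. Let $\Gamma\ge2$. By Lemma 1, the indices $l\in\mathcal M$ with $G^l(x)=f(x)$ form a nonempty run of consecutive members of $\mathcal M$. Therefore
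$$1=\sum_{l\in\mathcal M}\mathbf 1\{G^l=f\}-\sum_{l\in\mathcal M^-}\mathbf 1\Big\{\tfrac12(G^l+G^{l+2})=f\Big\}.\tag{8}$$
For even $N$ this list has length $N+1$. For odd $N$ it has length $N+2$, and $\Gamma\in\mathcal M^-$. The two terms with $l=\Gamma$ then combine to $\mathbf 1\{G^\Gamma=f<G^{\Gamma+2}\}$, which equals $\mathbf 1\{x_1=\dots=x_{\Gamma+1}=1\}$ by Lemma 1. We replace them by the single problem $G^\Gamma$ with these fixings.

   For the lower bound, set $x_1=\dots=x_{\Gamma-2}=1$. Up to a constant, this leaves the robust cost for budget 2 on $N+2$ items, and Lemma 3 applies. □

We turn to the generating function. A *product function* has the form $\prod_j\pi_j(x_j)$. The functions $t^{H(x)}$, which we call *nominal terms*, are exactly the nonzero product functions with nonnegative factors. Define

$$a_j=t^{d_j},\qquad \Pi_l=\prod_{j\le l}a_j^{x_j},\qquad T=t^{f},\qquad E_l=t^{G^l}=\Pi_l\,a_l^{\Gamma-S_l}.$$

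Note that $0<a_1<\dots<a_{n+1}=1$, and that $E_l$ depends only on $x_1,\dots,x_{l-1}$. For $l\in\mathcal M^-$,

$$E_{l+2}-E_l=\Pi_l\,\psi_l(S_l,x_{l+1}),\qquad \psi_l(k,\xi)=a_{l+2}^{\Gamma-k}\Big(\frac{a_{l+1}}{a_{l+2}}\Big)^{\xi}-a_l^{\Gamma-k}.\tag{9}$$

The value $\psi_l(k,\xi)$ is positive for $k<\Gamma$, zero at $(\Gamma,0)$, and negative otherwise. Let $U_l=\max\{E_{l+2}-E_l,0\}$ and $V_l=\max\{E_l-E_{l+2},0\}$.

**Lemma 4.** For every $l_0\in\mathcal M$,

$$T=\sum_{l\in\mathcal M^-,\ l<l_0}V_l\;+\;E_{l_0}\;+\sum_{l\in\mathcal M^-,\ l\ge l_0}U_l.\tag{10}$$

*Proof.* By Lemma 1, the sequence $(E_l(x))_{l\in\mathcal M}$ first rises and then falls, and its maximum is $T(x)$. If a maximum occurs at or after $l_0$, the first sum vanishes and the second telescopes to $T-E_{l_0}$. The other case is symmetric. □

**Lemma 5.** Let $l\in\mathcal M^-$.

1. $U_l$ is a linear combination of $l+1$ nominal terms.
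2. $U_l$ is a limit of linear combinations of $\Gamma$ nominal terms.
3. $V_l$ is a limit of linear combinations of $l-\Gamma+1$ nominal terms.

*Proof.* By (9), each of these functions has the form $\Pi_l\,\varphi(s,x_{l+1})$, where $\varphi(k,\xi)=0$ for $k>h$ and $\varphi(h,\xi)\ge0$. For $U_l$ we take $s=S_l$ and $h=\Gamma-1$. For $V_l$ we take $s=l-S_l$ and $h=l-\Gamma$. In the case of $U_l$, both values $\varphi(h,\xi)$ are positive. In the case of $V_l$, we make them positive by an arbitrarily small perturbation.

Let $m\ge h+1$, and let $\sum_uL_{iu}z^u$, $i=1,\dots,m$, be the Lagrange polynomials for the nodes $1,\dots,m$. Then $\sum_iL_{iu}i^k=\mathbf 1\{u=k\}$ for $0\le u,k<m$. Also $L_{ih}\ne0$, because all $m-1$ roots of each polynomial are positive. For $\delta>0$, put

$$\gamma_i(\xi)=\sum_{u=0}^{h}\varphi(u,\xi)L_{iu}\delta^{-u}.$$

The sum $\sum_i\gamma_i(\xi)(i\delta)^k$ equals $\varphi(k,\xi)$ for $k<m$, and it is $O(\delta)$ for each $k\ge m$. For small $\delta$, both $\gamma_i(0)$ and $\gamma_i(1)$ have the sign of $L_{ih}$. Hence each function $\Pi_l\,(i\delta)^s\gamma_i(x_{l+1})$ is a nominal term up to sign.

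Taking $m=l+1$ proves part 1. Taking $m=h+1$ and letting $\delta\to0$ proves parts 2 and 3. □

The factor $\gamma_i(x_{l+1})$ absorbs the skipped index at no extra cost, so the halving of Lee and Kwon is retained. The resulting number of terms is

$$R=1+\sum_{l\in\mathcal M^-}\min\{\Gamma,\ l-\Gamma+1\}=1+\Big\lfloor\frac{(N+1)^2}{4}\Big\rfloor-\Big\lfloor\frac{(\max\{N-\Gamma,0\}+1)^2}{4}\Big\rfloor.\tag{11}$$

The second expression follows from $\sum_{i\ge0}\max\{M-2i,0\}=\lfloor(M+1)^2/4\rfloor$ for integers $M\ge0$. From now on, let $l_0$ be the smallest member of $\mathcal M$ that is at least $2\Gamma-1$, or $n+1$ if there is none. With this choice, (10) uses the cheaper of $U_l$ and $V_l$ at every index.

For a function $W$ on the cube, let $\operatorname{rk}W$ be the rank of its table of values. The rows are indexed by the odd-numbered coordinates and the columns by the even-numbered ones. A product function has $\operatorname{rk}\le1$.

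**Lemma 6.** $\operatorname{rk}T=R$.

*Proof.* We use the following fact. If matrices satisfy $PB=0$, $BQ=0$ and $\operatorname{rank}(PAQ)\ge\operatorname{rank}A$, then
$$\operatorname{rank}(A+B)=\operatorname{rank}A+\operatorname{rank}B.$$
Indeed, $P$ is injective on the column space of $A$ and annihilates that of $B$, so these spaces meet only in 0. The same holds for the row spaces.

Add the terms of (10) from left to right, with $l$ increasing. At each step, $A$ is the new term and $B$ is the sum of the earlier ones.

Let $\Delta_j$ denote the value at $x_j=1$ minus the value at $x_j=0$. When $A$ is $V_l$ or $U_l$, the function $B$ depends only on $x_1,\dots,x_{l-1}$, so both $\Delta_l$ and $\Delta_{l+1}$ annihilate it. One of these operators acts on rows and the other on columns, and we use them as $P$ and $Q$. By (9),

$$\Delta_l\Delta_{l+1}A=\Pi_{l-1}\,\eta(S_{l-1})$$

for some function $\eta$. The factor $\Pi_{l-1}$ only rescales rows and columns. Each side owns at least $\lfloor(l-1)/2\rfloor$ of the first $l-1$ coordinates.

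1. Let $A=V_l$, so $l\le2\Gamma-2$. Then $\eta(k)=0$ for $k<\Gamma-1$, and $\eta(\Gamma-1)=a_l(1-a_{l+1}/a_{l+2})\ne0$. Since $\lfloor(l-1)/2\rfloor\ge l-\Gamma$, we can choose rows with $u=0,\dots,l-\Gamma$ zeros and columns with $v=0,\dots,l-\Gamma$ zeros among these coordinates. The entries vanish for $u+v>l-\Gamma$ and are nonzero for $u+v=l-\Gamma$. This submatrix has rank $l-\Gamma+1$, and $\operatorname{rk}V_l\le l-\Gamma+1$ by Lemma 5. The rank therefore grows by $l-\Gamma+1$.

2. Let $A=E_{l_0}$. Here we let $P$ and $Q$ select the row and the column indexed by the zero vector. In that row and that column, $S_{l+1}\le\lceil(l+1)/2\rceil\le\Gamma$ for every $l\le2\Gamma-2$, so all earlier terms $V_l$ vanish. Since $E_{l_0}(0)\ne0$, the rank grows by 1.

3. Let $A=U_l$, so $l\ge2\Gamma-1$. Then $\eta(k)=0$ for $k>\Gamma-1$, and $\eta(\Gamma-1)=a_{l+2}-a_{l+1}\ne0$. Since $\lfloor(l-1)/2\rfloor\ge\Gamma-1$, we can choose rows with $u=0,\dots,\Gamma-1$ ones and columns with $v=0,\dots,\Gamma-1$ ones. The matrix $(\eta(u+v))$ has rank $\Gamma$, and $\operatorname{rk}U_l\le\Gamma$ by Lemma 5. The rank therefore grows by $\Gamma$.

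These increments add up to (11). □

**Theorem 2.** We have $K_\varepsilon\le R$ for every $\varepsilon>0$, and $K_0\ge R$. There is an $\varepsilon_0>0$, depending on $d$, $\Gamma$ and $t$, such that $K_\varepsilon=R$ whenever $0<\varepsilon<\varepsilon_0$.

*Proof.* By Lemmas 4 and 5, $T$ is a limit of linear combinations of $R$ nominal terms. Since $T$ is positive on a finite set, the relative error can be made arbitrarily small.

A shorter list gives a matrix of rank less than $R$. Such matrices form a closed set, which by Lemma 6 does not contain $T$. □

Matrix rank gives nothing beyond $R$, so exact formulas require a different argument. We substitute a matrix for a variable, which removes many terms at once.

**Lemma 7.** Let $F$ map $\{0,1\}^q$ to $r\times r$ matrices. Suppose that $F(y)$ is nonsingular when $y$ has exactly one 1, and zero when $y$ has at least two. If

$$F(y)=\sum_{i=1}^k\pi_i(y)\,u_iv_i^\top$$

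with product functions $\pi_i$ and vectors $u_i,v_i$, then $k\ge qr$.

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Write $y=(y',y_q)$ and $\pi_i(y)=\pi_i'(y')\rho_i(y_q)$.

Since $F(0,\dots,0,1)$ is nonsingular, there are $r$ indices $i$ with $\rho_i(1)\ne0$ whose vectors $u_i$ are linearly independent. Define a matrix $\Xi$ by $\Xi u_i=-(\rho_i(0)/\rho_i(1))u_i$ for these indices. Then

$$F'(y')=F(y',0)+\Xi F(y',1)=\sum_i\pi_i'(y')\big(\rho_i(0)u_i+\rho_i(1)\Xi u_i\big)v_i^\top$$

has at most $k-r$ nonzero terms. Moreover, $F'(y')=F(y',0)$ for $y'\ne0$, so $F'$ satisfies the hypothesis with $q-1$ variables. Hence $k-r\ge(q-1)r$. □

**Theorem 3.** If $\Gamma=1$ or $N\le1$, then $K_0=\lceil N/2\rceil+1$. Otherwise,

$$\max\Big\{\Gamma\Big\lfloor\frac N2\Big\rfloor,\ \Big\lfloor\frac{(N+2)^2}{8}\Big\rfloor\Big\}\le K_0\le1+\sum_{l\in\mathcal M^-}(l+1).\tag{12}$$

In particular, $nN/11\le K_0\le n\lceil N/2\rceil+1$ for $2\le\Gamma\le n-2$.

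*Proof.*

1. If $\Gamma=1$, each $U_l$ is itself a nominal term, with $x_1,\dots,x_l$ fixed to 0. If $N=0$, then $T=E_{n+1}$. If $N=1$, then $T=E_{n+1}+V_\Gamma$, and $V_\Gamma$ is supported on the all-ones vector. In each case (10) gives an exact list of length $\lceil N/2\rceil+1=R$, which is optimal by Theorem 2.

2. For the upper bound in (12), apply Lemma 4 at the smallest member of $\mathcal M$ and use part 1 of Lemma 5.

3. For the lower bounds, take an integer $1\le r\le N/2+1$ and call the first $n-2r$ coordinates the *head*. Put $i_s=n-2r+2s-1$ for $s=1,\dots,r+1$, and $j_s=i_s+1$ for $s=1,\dots,r$. Let $T(z;i,j)$ be the value of $T$ at the vector that has head $z$ and whose only further items are $i$ and $j$. The index $i_{r+1}=n+1$ stands for no item.

   A product function evaluated at $(z;i_s,j_{s'})$ splits into a function of $z$, a function of $s$, and a function of $s'$. This remains true after taking fixed linear combinations over $s$. An exact list therefore represents each function $F$ below as in Lemma 7, with $k=K_0$. Write $\Pi(z)=\prod_ja_j^{z_j}$.

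   (a) Let $z$ consist of $\Gamma-2$ ones followed by $y\in\{0,1\}^{N+2-2r}$, and set
   $$F(y)_{ss'}=T(z;i_s,j_{s'})-T(z;n+1,j_{s'}).$$
   If $y$ has at least two ones, the head exhausts the budget and $F(y)=0$. If it has exactly one, the entry is $\Pi(z)\big(a_{\min\{i_s,j_{s'}\}}-a_{j_{s'}}\big)$. This is zero for $s'<s$ and nonzero for $s'=s$, so $F(y)$ is nonsingular. Lemma 7 gives $K_0\ge r(N+2-2r)$. An integer $r$ nearest to $(N+2)/4$ yields $\lfloor(N+2)^2/8\rfloor$.

   (b) Let $r=\lfloor N/2\rfloor$, and let $z$ be $(1-y_1,\dots,1-y_\Gamma)$, padded with a zero if necessary. Set
   $$F(y)_{ss'}=\frac{T(z;i_s,j_{s'})}{a_{i_s}}-\frac{T(z;i_{s+1},j_{s'})}{a_{i_{s+1}}}.$$
   If $y$ has at least two ones, all items fit in the budget. Both fractions then equal $\Pi(z)a_{j_{s'}}$, and $F(y)=0$. If $y$ has exactly one 1, then $T(z;i,j)/a_i=\Pi(z)\min\{1,a_j/a_i\}$. The entry is now zero for $s'>s$, and it equals $\Pi(z)(1-a_{j_s}/a_{i_{s+1}})\ne0$ for $s'=s$. Lemma 7 gives $K_0\ge\Gamma\lfloor N/2\rfloor$.

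For $N\ge2$, these two bounds are at least $N^2/8$ and $\Gamma N/3$, respectively. The larger of them is at least $(N^2+\Gamma N)/11=nN/11$. □

Table 1 collects the results, using the example of Lee and Kwon.

**Table 1:** Number of nominal problems for $2\le\Gamma\le n-2$, with the values for $n=20$ and $\Gamma=5$

| Quantity | Source | Number of nominal problems | Example |
|---|---|---|---|
| $Z^*$ | Lee and Kwon (2014) | at most $\lceil N/2\rceil+1$ | 9 |
| $\nu^*$ | Theorem 1 | exactly $N+1$ | 16 |
| $\Phi$, arbitrarily small error | Theorem 2 | exactly $R$ | 35 |
| $\Phi$, no error | Theorem 3 | $\Theta(nN)$ | between 36 and 105 |

## 3 Concluding Remarks

Counting robust solutions reduces to counting nominal ones, but for $\Gamma\ge2$ it takes longer lists than optimization does in general. We have not determined the leading constant of $K_0$, or the value of $K_\varepsilon$ for moderate $\varepsilon$. The formulas of Lemma 5 involve cancellation, and we make no claim about their numerical stability. If the deviations have ties, (8) remains valid, and so does $K_\varepsilon\le R$ for $\varepsilon>0$, by continuity. The lower bounds need not.

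The lower bounds of Theorems 2 and 3 extend to deterministic adaptive algorithms if solutions carry arbitrary real multiplicities $\mu(x)\ge0$. To see this, run the algorithm on $\mu\equiv1$, and let $D$ be the $\ell_1$ distance from $T$ to the span of the nominal terms it requests. By duality, some $v$ with $\|v\|_\infty\le1$ is orthogonal to these terms and has $\langle v,T\rangle=D$. The algorithm cannot distinguish $\mu=1+v$ from $\mu=1-v$, so relative error $\varepsilon$ requires $D\le\varepsilon\|T\|_1$.

Finally, the list (8) can often be shortened once $X$ is known. The subtracted problem between $l$ and $l+2$ contributes only if both $G^l$ and $G^{l+2}$ attain $Z^*$ on $X$. One may therefore solve the $\lceil N/2\rceil+1$ problems indexed by $\mathcal M$ first, and solve a subtracted problem only where two neighbors tie at the optimum.
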